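\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{xspace}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]

\newcommand{\defproblem}[3]{\medskip\noindent\fbox{\begin{minipage}{0.96\textwidth}
#1\\ \textbf{Input:} #2\\ \textbf{Task:} #3\end{minipage}}\medskip}
\newcommand{\SM}{\textsc{Stable Matching}\xspace}
\newcommand{\SR}{\textsc{Stable Roommates}\xspace}
\newcommand{\ADSM}{\textsc{Almost Disjoint Stable Matchings}\xspace}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ov}{\operatorname{ov}}

\title{Almost Disjoint Stable Matchings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A \SM instance with $n$ men and $n$ women has at most $n$ pairwise edge-disjoint stable matchings, and Ganesh, Vishwa Prakash, Nimbhorkar and Philip find a largest such collection in linear time. We show how far these two facts extend when every two of the matchings may share up to $t$ edges.
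\begin{enumerate}
\item The size stays \emph{linear} in $n$ for every fixed $t$. Such a collection has at most $2^{O(t+1)}n$ members, even in a \SR instance with $2n$ agents. Without stability, $t=1$ already allows $n(n-1)$ perfect matchings when $n$ is a prime power.
\item The search becomes hard. For every fixed $t\ge1$, it is NP-complete to decide whether a \SM instance has \emph{three} such matchings.
\end{enumerate}
Our upper bound needs only that every $n$ of the matchings share at most $t$ edges per pair on average. For $n$ a power of two and $2\le t<n$, we show that the maximum size under this hypothesis is $2^{\Theta(t)}n$. For the same $n$ and $t$, under the pairwise hypothesis, we construct collections of sizes $t^{\Omega(\log t)}n$ and $2^{\Omega(t/\log(8n/t))}$.
\end{abstract}

\section{Introduction}\label{sec:intro}

Graphs in this paper are finite and have no loops or parallel edges. An instance of \SR is a graph whose vertices, called \emph{agents}, each rank their neighbors in a strict order. It is an instance of \SM if the graph is bipartite, and the two sides are then called men and women. We write $M(a)$ for the partner of an agent $a$ in a matching $M$. Every agent prefers any neighbor to being unmatched.

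\begin{definition}[Stable matching]
An edge $ab$ \emph{blocks} a matching $M$ if each of $a$ and $b$ prefers the other to what $M$ gives them. A matching is \emph{stable} if no edge blocks it.
\end{definition}

Every \SM instance has a stable matching~\cite{GS}. In both problems, all stable matchings of an instance have the same number of edges. We call this number the \emph{order} of the instance and denote it by $n$.

Ganesh, Vishwa Prakash, Nimbhorkar and Philip~\cite{GHNP} gave a linear-time algorithm that finds a largest collection of pairwise edge-disjoint stable matchings in a \SM instance. Their motivation is repeated assignment: each round should be stable, and no pair should be formed twice. Such a schedule lasts at most $n$ rounds. A planner who needs more rounds could let any two rounds have a few pairs in common. We ask how many rounds this can buy, and whether the schedule can still be found efficiently.

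\begin{definition}[Almost disjointness]
A set $F$ of stable matchings of an instance of order $n\ge2$ is \emph{$t$-almost disjoint} if $|M\cap M'|\le t$ for all distinct $M,M'\in F$. It is \emph{$t$-almost disjoint on average} if every $n$ distinct members $M_1,\dots,M_n$ of $F$ satisfy
\[
\ov(M_1,\dots,M_n):=\frac1{n(n-1)}\sum_{i\ne j}|M_i\cap M_j|\le t .
\]
\end{definition}

Let $f(n,t)$ and $g(n,t)$ be the largest sizes of sets of the first and the second kind respectively, over all \SR instances of order $n$. Clearly $f(n,t)\le g(n,t)$. Also $f(n,t)\ge n$. To see this, let men $i\in\mathbb Z_n$ prefer women $j\in\mathbb Z_n$ with small $(j-i)\bmod n$, and let women prefer large values of the same quantity. The $n$ cyclic shifts are then stable and disjoint.

Without stability, perfect matchings of $K_{n,n}$ that pairwise share at most $t$ edges form a \emph{permutation code}~\cite{BCD}. Each member is determined by the partners of $t+1$ fixed men, so there are at most $n(n-1)\cdots(n-t)$ members. For $t=1$ and a prime power $n$, the maps $x\mapsto ax+b$ with $a\neq0$ on the field $\mathbb F_n$ attain this bound. Thus one shared edge raises the number of rounds from $n$ to $n(n-1)$.

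Our main result is that for stable matchings, no fixed number of shared edges raises the maximum by more than a constant factor.

\begin{theorem}\label{thm:upper}
For all integers $n\ge2$ and $t\ge0$, we have $f(n,t)\le g(n,t)<3^{36(t+1)}\,n$.
\end{theorem}

We complement it with three constructions, all in one bipartite instance.

\begin{theorem}\label{thm:lower}
Let $n\ge2$ be a power of two. There is a \SM instance with $n$ men, $n$ women and complete lists which, for every integer $1\le t<n$, has
\begin{enumerate}
\item[(a)] a set of at least $e^{t/8-4}\,n$ stable matchings that is $t$-almost disjoint on average;
\item[(b)] a $t$-almost disjoint set of at least $\exp\bigl(t/(2\log_2(8n/t))\bigr)$ stable matchings;
\item[(c)] a $t$-almost disjoint set of $2^{d(d+1)/2}\,n$ stable matchings, where $d=\lfloor\log_2t\rfloor$.
\end{enumerate}
\end{theorem}

Combining the two theorems gives the following.

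\begin{corollary}\label{cor:main}
We have $f(n,t)=\Theta(n)$ for every fixed $t$, and $f(n,t)=n^{O(1)}$ for $t=O(\log n)$. If $n$ ranges over the powers of two and $2\le t<n$, then
\begin{enumerate}
\item $g(n,t)=2^{\Theta(t)}n$;
\item $f(n,t)=O(n)$ if and only if $t=O(1)$;
\item $f(n,t)$ is superpolynomial in $n$ for $t=\omega(\log^2n)$.
\end{enumerate}
\end{corollary}

The algorithmic side of our question is the following problem.

\defproblem{\ADSM}{A \SM instance and integers $k$ and $t$.}{Decide whether there are $k$ distinct stable matchings, every two of which share at most $t$ edges.}

The case $t=0$ takes linear time by~\cite{GHNP}. So does the case $k=2$, because an edge common to the man-optimal and the woman-optimal stable matchings lies in every stable matching~\cite{GI}. The smallest remaining case is already hard.

\begin{theorem}\label{thm:hard}
\ADSM is NP-complete for $k=3$ and every fixed $t\ge1$.
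\end{theorem}

\subsection{Related Work}

Fleiner, Frank and Kir\'aly~\cite{FFK} extend the packing result of~\cite{GHNP} to edge capacities and costs. A capacity limits how often one edge is used, whereas we limit how many edges two matchings share. For \SR, deciding whether there are three disjoint stable matchings is NP-complete~\cite{GHNP}, and Antony and Borse~\cite{AB} prove the same for two.

\paragraph*{Counting stable matchings:}
Irving and Leather~\cite{IL} constructed instances with exponentially many stable matchings, and these are the instances in Theorem~\ref{thm:lower}. Karlin, Oveis Gharan and Weber~\cite{KOW} proved an upper bound of $2^{O(n)}$. Its base was lowered by Palmer and P\'alv\"olgyi~\cite{PP} and by Kawarabayashi, Wada and Yoneda~\cite{KWY}. The only earlier bounds that we know on the size of a $t$-almost disjoint set in a \SM instance are this one and the bound of at most $n^{t+1}$ for permutation codes. Theorem~\ref{thm:upper} improves on both asymptotically whenever $1\le t=o(n)$. It does not improve the bound on the total number of stable matchings, and we use a weak form of that bound in the proof.

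\paragraph*{Diverse solutions:}
De Berg, L\'opez Mart\'inez and Spieksma~\cite{BLSlattice} find $k$ stable matchings with the largest \emph{sum} of pairwise distances in polynomial time. For minimum $s$-$t$ cuts, they show that maximizing the \emph{minimum} pairwise distance of three solutions is NP-hard~\cite{BLScuts}. The permitted overlap in their problem depends on the input. In Theorem~\ref{thm:hard} it can be a single edge.

\section{Preliminaries}\label{sec:prelim}

The upper bound uses one property of stability: the two ends of a stable edge have opposite interests. Here an edge $ab$ is \emph{stable}, and $b$ is a \emph{stable partner} of $a$, if $ab$ lies in some stable matching. The property is classical~\cite{GI}, and we include its proof.

\begin{lemma}\label{lem:opp}
All stable matchings of a \SR instance match the same agents. If $ab$ is a stable edge and $M$ is a stable matching without $ab$, then exactly one of $a$ and $b$ prefers the other to their partner in $M$.
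\end{lemma}
\begin{proof}
Let $M,M'$ be stable. Let $P$ be the set of agents who strictly prefer $M$, and $Q$ the set of those who strictly prefer $M'$. Each $c\in P$ is matched in $M$, and $M(c)\in Q$, since otherwise the edge between $c$ and $M(c)$ blocks $M'$. So $M$ maps $P$ injectively into $Q$. Likewise $M'$ maps $Q$ injectively into $P$. Hence $|P|=|Q|$, and both matchings match $P$ perfectly with $Q$. All other agents are treated alike by $M$ and $M'$, which proves the first claim. For the second, choose $M'$ containing $ab$. Then one of $a,b$ is in $P$ and the other is in $Q$.
\end{proof}

Thus, for a stable partner $b$ of $a$, the value of $M(b)$ tells us whether $M(a)$ comes before $b$, equals $b$, or comes after $b$ in the list of $a$.

We also need a bound on the number of stable matchings that is valid for roommates and for every $n$. The following is a crude version of the entropy argument of~\cite{PP}.

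\begin{lemma}\label{lem:count}
A \SR instance of order $n$ has at most $16^n$ stable matchings.
\end{lemma}
\begin{proof}
Let $M$ be a uniformly random stable matching. Give the $2n$ matched agents independent uniform times in $[0,1]$, and reveal their partners in order of time. When the turn of $a$ comes, each stable partner $b$ of $a$ with an earlier time has told us how $M(a)$ compares with $b$. Let $R_a$ be the number of stable partners of $a$ that are consistent with these comparisons. By the chain rule, the entropy of $M$ is at most $\sum_a\E[\ln R_a]$.

Fix $M$ and the time $x$ of $a$, and list the stable partners of $a$ in order of preference. Each has an earlier time with probability $x$, independently. Walk away from $M(a)$ in either direction along the list. The first entry with an earlier time is excluded, and so are all entries beyond it. Hence the conditional expectation of $R_a$ is at most $1+2\sum_{i\ge1}(1-x)^i=(2-x)/x$. By Jensen's inequality,
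\[
\E[\ln R_a]\le\int_0^1\ln\frac{2-x}{x}\,dx=\ln4 .
\]
So the entropy of $M$ is at most $2n\ln4$.
\end{proof}

\section{Bounding Almost Disjoint Collections}\label{sec:upper}

Here we prove Theorem~\ref{thm:upper} by an energy increment argument. We show that keeping a suitable third of a collection raises the expected overlap of two random members by an absolute constant. After $O(t+1)$ such steps the overlap exceeds $t+1$.

Fix an instance of order $n$. For a nonempty multiset $X$ of stable matchings, let $p_e(X)$ be the fraction of its members that contain the edge $e$. For each of the $2n$ matched agents $a$, put
\[
\varphi_X(a)=\sum_{e\ni a}p_e(X)^2,\qquad\text{and let}\qquad
\Phi(X)=\sum_ep_e(X)^2=\frac12\sum_a\varphi_X(a).
\]
Then $\Phi(X)$ is the expected number of edges shared by two members of $X$ drawn independently, with replacement.

The next lemma sorts a collection by the preferences of an agent, as Teo and Sethuraman~\cite{TS} do in their construction of median stable matchings. The right agent to use is the one whose partner is least predictable.

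\begin{lemma}\label{lem:inc}
Suppose that $|X|$ is divisible by $3$ and $\Phi(X)<n/9$. Then $X$ has a sub-multiset $X'$ with $|X'|=|X|/3$ and $\Phi(X')\ge\Phi(X)+1/36$.
\end{lemma}
\begin{proof}
Write $p_e=p_e(X)$ and $\varphi=\varphi_X$. Let $a$ be a matched agent with the smallest value of $\varphi$. Then $\varphi(a)\le\Phi(X)/n<1/9$, so $p_e<1/3$ for every edge $e$ at $a$. Sort $X$ from best to worst for $a$, breaking ties arbitrarily, and cut it into three consecutive parts $X_1,X_2,X_3$ of equal size. Let $B$ be the set of partners that $a$ has in $X_2$. Since $\sum_{b\in B}p_{ab}\ge1/3$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:B}
|B|\,\varphi(a)\ge1/9 .
\end{equation}

We claim that every edge $bc$ with $b\in B$ is absent from all members of $X_1$, or from all members of $X_3$. The partners of $a$ in $X_1$ are at least as good for $a$ as $b$, and those in $X_3$ are at most as good. There are three cases.
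\begin{itemize}
\item Suppose $b$ prefers $c$ to $a$. By Lemma~\ref{lem:opp}, $a$ prefers $b$ to $M(a)$ in every stable matching $M$ containing $bc$. So $bc$ is absent from $X_1$.
\item Suppose $b$ prefers $a$ to $c$. Then $a$ prefers $M(a)$ to $b$ in every such $M$. So $bc$ is absent from $X_3$.
\item Suppose $c=a$. If $ab$ occurred in both $X_1$ and $X_3$, it would lie in every member of $X_2$, contradicting $p_{ab}<1/3$.
\end{itemize}

For each edge $e$, let $\delta_e=\frac13\sum_{i=1}^3p_e(X_i)^2-p_e^2$. The three numbers $p_e(X_i)$ sum to $3p_e$, so $\delta_e\ge0$. If one of them is zero, then $\delta_e\ge\frac13\cdot\frac{(3p_e)^2}2-p_e^2=p_e^2/2$. By the claim, this applies to every edge with an end in $B$. Each edge has at most two ends in $B$, so
\[
\frac13\sum_{i=1}^3\Phi(X_i)-\Phi(X)=\sum_e\delta_e
\ge\frac12\sum_{b\in B}\sum_{e\ni b}\frac{p_e^2}2
=\frac14\sum_{b\in B}\varphi(b)\ge\frac{|B|\,\varphi(a)}4\ge\frac1{36}.
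\]
The last two steps use the choice of $a$ and~\eqref{eq:B}. One of the three parts is therefore the required $X'$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $s=36(t+1)$, and let $F$ be a set of at least $3^sn$ stable matchings. We find $n$ members of $F$ whose average overlap exceeds $t$. By Lemma~\ref{lem:count}, $16^n\ge|F|>2^s=16^{9(t+1)}$. Hence $t+1<n/9$.

Start from the multiset with $3^s$ copies of each member of $F$. Apply Lemma~\ref{lem:inc} as long as $\Phi\le t+1$. The divisibility condition holds in each of the first $s$ steps. Since $\Phi$ is positive at the start and grows by at least $1/36$ per step, we stop after at most $s$ steps. The final multiset $X$ satisfies $\Phi(X)>t+1$ and $|X|\ge|F|$.

Let $\mu_M$ be the fraction of $X$ made up of copies of $M$. Then $\mu_M\le3^s/|F|\le1/n$, so $\mu$ lies in the polytope
\[
\Bigl\{\mu\in[0,1/n]^F:\ \sum_{M\in F}\mu_M=1\Bigr\}.
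\]
The vertices of this polytope are the uniform distributions on $n$-element subsets of $F$. Moreover, $\Phi=\sum_e(\sum_{M\ni e}\mu_M)^2$ is a convex function of $\mu$. So some $n$-element subset $S=\{M_1,\dots,M_n\}$ of $F$ satisfies
\[
t+1<\Phi(S)=\frac1{n^2}\sum_{i,j}|M_i\cap M_j|=1+\frac{n-1}n\,\ov(M_1,\dots,M_n).
\]
Thus $\ov(M_1,\dots,M_n)>t$.
\end{proof}

\section{Constructing Large Collections}\label{sec:lower}

We now prove Theorem~\ref{thm:lower}. Let $n=2^L$.

\paragraph*{The instance:}
We use the instance of Irving and Leather~\cite{IL}. The men and the women are two copies of $\{0,1\}^L$. Man $x$ ranks the women $y$ in increasing lexicographic order of $x\oplus y$. Woman $y$ ranks the men $x$ in decreasing lexicographic order of $x\oplus y$.

A \emph{labeling} $\sigma$ assigns a bit to each of the $n-1$ binary strings of length less than $L$. Let $M_\sigma$ match man $x$ to the woman $y$ given by
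\[
y_i=x_i\oplus\sigma(x_1\cdots x_{i-1})\qquad(1\le i\le L).
\]
We can recover $x$ from $y$ one bit at a time, so $M_\sigma$ is a perfect matching. Distinct labelings give distinct matchings.

\begin{lemma}\label{lem:tree}
Every matching $M_\sigma$ is stable.
\end{lemma}
\begin{proof}
Consider a man $x$ and a woman $y$ who are not matched to each other. Let $y'$ and $x'$ be their respective partners. Let $i$ be the first position in which $x$ and $x'$ differ, and let $u=x_1\cdots x_{i-1}$. The strings $x\oplus y'$, $x'\oplus y$ and $x\oplus y$ agree before position $i$. In position $i$, the first two have the bit $\sigma(u)$ and the third has the opposite bit. If $\sigma(u)=0$, then $x$ prefers $y'$ to $y$. If $\sigma(u)=1$, then $y$ prefers $x'$ to $x$. So $xy$ does not block $M_\sigma$.
\end{proof}

In particular, the maps $x\mapsto x\oplus b$ give $n$ disjoint stable matchings.

The maps $M_\sigma$ are the automorphisms of a complete binary tree, acting on its leaves. The fixed points of a random automorphism form a critical branching process; see Ab\'ert and Vir\'ag~\cite{AV}. We use this observation in the following form. Write $\sigma\sim_u\tau$ if $\sigma$ and $\tau$ agree on all proper prefixes of the string $u$. Let $Z_\ell(\sigma,\tau)$ be the number of $u\in\{0,1\}^\ell$ with $\sigma\sim_u\tau$. Then $Z_0=1$ and $Z_L=|M_\sigma\cap M_\tau|$. A string $u$ counted by $Z_\ell$ contributes $2$ to $Z_{\ell+1}$ if $\sigma(u)=\tau(u)$, and $0$ otherwise. Hence
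\begin{equation}\label{eq:Z}
Z_{\ell+1}(\sigma,\tau)-Z_\ell(\sigma,\tau)=\sum_{u\in\{0,1\}^\ell:\ \sigma\sim_u\tau}(-1)^{\sigma(u)+\tau(u)} .
\end{equation}

\paragraph*{Small overlap on average:}
We first bound the average overlap of $n$ random matchings.

\begin{lemma}\label{lem:tail}
Let $\sigma_1,\dots,\sigma_n$ be independent uniform labelings, and let $t\ge2$. Then
\[
\Pr\bigl[\ov(M_{\sigma_1},\dots,M_{\sigma_n})>t\bigr]\le e^{-n(t-2)/8}.
\]
\end{lemma}
\begin{proof}
Write $\ov$ for the average overlap, and let $Y_\ell=\sum_{i,j}Z_\ell(\sigma_i,\sigma_j)$, including the terms with $i=j$. Then $Y_0=n^2$ and $Y_L=n^2+n(n-1)\ov$. For each $u$, the relation $\sim_u$ partitions the indices $1,\dots,n$ into classes $C$. By~\eqref{eq:Z},
\[
Y_{\ell+1}-Y_\ell=\sum_{u\in\{0,1\}^\ell}\sum_CD_{u,C}^2,\qquad\text{where }D_{u,C}=\sum_{i\in C}(-1)^{\sigma_i(u)} .
\]
Condition on all labels of strings shorter than $\ell$. This fixes $Y_\ell$ and the classes, and the $D_{u,C}$ become independent sums of independent uniform signs. Let $\gamma$ be an independent standard Gaussian. Using $\E e^{z\gamma}=e^{z^2/2}$ and $\cosh z\le e^{z^2/2}$, we get
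\[
\E\,e^{D_{u,C}^2/(4n)}=\E\,e^{\gamma D_{u,C}/\sqrt{2n}}\le\E\,e^{\gamma^2|C|/(4n)}
=\Bigl(1-\frac{|C|}{2n}\Bigr)^{-1/2}\le e^{|C|/(2n)},
\]
where the last step uses $|C|\le n$. The class sizes at $u$ sum to $n$, so each $u$ contributes a factor of at most $e^{1/2}$. Multiplying over all levels, that is, over $n-1$ strings, gives
\[
\E\,e^{(n-1)\ov/4}=\E\,e^{(Y_L-Y_0)/(4n)}\le e^{(n-1)/2}.
\]
The lemma follows from Markov's inequality and $n-1\ge n/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(a)]
For $t\le32$, the $n$ disjoint matchings suffice. So let $32<t<n$, and draw $N=\lfloor ne^{t/8-2}\rfloor$ independent uniform labelings. There are $\binom Nn\le(eN/n)^n\le e^{n(t/8-1)}$ ways to select $n$ of the draws. By Lemma~\ref{lem:tail}, the probability that some selection has average overlap above $t$ is at most $e^{-3n/4}<1/4$.

Since $n>32$, we have $N\le ne^{n/8}\le2^n/4$. The expected number of pairs of equal draws is therefore $\binom N2/2^{n-1}\le N/4$. With probability at least $1/2$ there are at most $N/2$ such pairs. So some outcome has no selection with average overlap above $t$, and has at least $N/2\ge ne^{t/8-4}$ distinct labelings. Their matchings form the required set.
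\end{proof}

\paragraph*{Small overlap for every pair:}
For large $t$ we use the greedy method of Gilbert and Varshamov.

\begin{proof}[Proof of Theorem~\ref{thm:lower}(b)]
For $t<4$ the claimed size is below $2$, and the disjoint matchings suffice. Otherwise let $h=\lfloor\log_2(t/4)\rfloor$ and $r=L-h$. Then $1\le r<\log_2(8n/t)$.

Fix a labeling $\sigma$, let $\tau$ be uniform, and write $Z_\ell=Z_\ell(\sigma,\tau)$. Given the labels of $\tau$ on strings shorter than $\ell$, the right side of~\eqref{eq:Z} is a sum of $Z_\ell$ independent uniform signs. Hence
\[
\E\,e^{\lambda Z_{\ell+1}}\le\E\,e^{(\lambda+\lambda^2/2)Z_\ell}\qquad\text{for all }\lambda>0 .
\]
The numbers $\lambda_i=2/(r+i)$ satisfy $\lambda_{i+1}+\lambda_{i+1}^2/2\le\lambda_i$. So $\E\,e^{\lambda_iZ_{h+i}}$ is nonincreasing for $0\le i\le r$. As $Z_h\le2^h\le t/4$, this gives
\[
\E\,e^{Z_L/r}\le\E\,e^{2Z_h/r}\le e^{t/(2r)} .
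\]
By Markov's inequality, at most an $e^{-t/(2r)}$ fraction of all labelings $\tau$ have $|M_\sigma\cap M_\tau|>t$. These include $\sigma$ itself, since $t<n$.

Now repeatedly pick a remaining labeling $\sigma$ and discard all such $\tau$. This yields at least $e^{t/(2r)}$ stable matchings, every two of which share at most $t$ edges.
\end{proof}

For small $t$ the greedy bound is below $n$, and we turn to polynomials of low degree. The space of linear maps $P$ below is the triangular rank-metric code of Neri and Stanojkovski~\cite{NS}. We verify the properties that we need and convert the maps into stable matchings.

\begin{proof}[Proof of Theorem~\ref{thm:lower}(c)]
Let $m\ge L$ be a power of two, and consider the $\mathbb F_2$-linear map $\Delta(x)=x^2+x$ on the field $\mathbb F_{2^m}$. Write $\Delta^i$ for its $i$-fold composition. Since $m$ is a power of two, $\Delta^m(x)=x^{2^m}+x=0$ on this field. So $\Delta$ is nilpotent, and its kernel $\mathbb F_2$ has dimension one. It follows that $V_i=\ker\Delta^i$ has dimension $i$ for $0\le i\le m$.

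We claim that $ab\in V_{i+j-1}$ whenever $a\in V_i$, $b\in V_j$ and $i,j\ge1$. We have
\[
\Delta(ab)=a\,\Delta(b)+\Delta(a)\,b+\Delta(a)\,\Delta(b).
\]
Each term on the right is zero or, by induction on $i+j$, lies in $V_{i+j-2}$. This proves the claim.

Note that $d<L$. Choose $b\in V_L$ and $a_i\in V_i$ for $1\le i\le d$, and put
\[
P(x)=\sum_{i=1}^da_i\,\Delta^i(x).
\]
For $x\in V_j$, the element $\Delta^i(x)$ is zero if $i\ge j$ and lies in $V_{j-i}$ otherwise. By the claim, $P(V_j)\subseteq V_{j-1}$ for all $j\ge1$. Identify $V_L$ with $\{0,1\}^L$ through a basis whose last $j$ vectors span $V_j$, for every $j\le L$. Then $P$ maps each basis vector into the span of the later ones. So the $i$th coordinate of $b+P(x)$ depends only on $x_1,\dots,x_{i-1}$. The map $x\mapsto x+b+P(x)$ is therefore of the form $M_\sigma$, and it is stable by Lemma~\ref{lem:tree}.

There are $n\cdot2^{1+\dots+d}$ choices of $(b,a_1,\dots,a_d)$. As a polynomial, $\Delta^i$ has degree $2^i$. So the maps for two different choices differ by a nonzero polynomial of degree at most $2^d$, and they agree in at most $2^d\le t$ points. In particular they are distinct, as $t<n$.
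\end{proof}

\section{NP-hardness with One Shared Edge}\label{sec:hard}

It remains to prove Theorem~\ref{thm:hard}. Three matchings serve as a certificate, so the problem is in NP. For hardness we use the following known result: it is NP-complete to decide whether a partial $3$-coloring of a bipartite graph extends to a proper $3$-coloring~\cite{BJW,Kra}.

Let $U$ and $V$ be the sides of such a graph. Add new vertices $p_1,p_2,p_3$ to $U$ and $q_1,q_2,q_3$ to $V$, with edges $p_iq_j$ for $i\ne j$. Join each vertex precolored $i$ to the two new vertices on the opposite side whose index is not $i$, and forget the precoloring. Call the result $G$. Giving each $p_i$ the color $i$ forces color $i$ on $q_i$, and then forces the precoloring. So the precoloring extends if and only if $G$ has a proper $3$-coloring in which $p_1,p_2,p_3$ have distinct colors. Call such a coloring \emph{good}.

\medskip\noindent{\em The construction:}
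We build a \SM instance $H$. Each of $p_1,p_2,p_3$ gets a \emph{special} gadget. Every other vertex of $G$ gets a \emph{plain} gadget, which is the cyclic instance also used in~\cite{GHNP,AB}. The lists are as follows.
\[
\begin{array}{ll@{\qquad\quad}ll}
\multicolumn{2}{c}{\text{Plain gadget}}&\multicolumn{2}{c}{\text{Special gadget}}\\[2pt]
m_0: w_0\succ w_1\succ w_2 & w_0: m_1\succ m_2\succ m_0 & m_0: w_0\succ w_1\succ w_2 & w_0: m_1\succ m_2\succ m_0\\
m_1: w_1\succ w_2\succ w_0 & w_1: m_2\succ m_0\succ m_1 & m_1: w_1\succ w_2\succ w_0 & w_1: m_3\succ m_0\succ m_1\\
m_2: w_2\succ w_0\succ w_1 & w_2: m_0\succ m_1\succ m_2 & m_2: w_2\succ w_0\succ w_3 & w_2: m_0\succ m_1\succ m_2\\
 & & m_3: w_3\succ w_1 & w_3: m_2\succ m_3
\end{array}
\]
For every edge $uv$ of $G$ with $u\in U$ and $v\in V$, add a \emph{link} between the man $m_0$ of $u$ and the woman $w_0$ of $v$. Both agents rank their links, in any order, just before their last choice in the gadget. Finally, add $t-1$ isolated edges. These lie in every stable matching.

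Each gadget has three \emph{states}. They are the matchings in which $m_0,m_1,\dots$ have the following partners.
\[
\begin{array}{c|ccc}
&\text{state }0&\text{state }1&\text{state }2\\\hline
\text{plain}&w_0,w_1,w_2&w_1,w_2,w_0&w_2,w_0,w_1\\
\text{special}&w_0,w_1,w_2,w_3&w_1,w_2,w_0,w_3&w_2,w_0,w_3,w_1
\end{array}
\]
States $0$ and $1$ of a special gadget share exactly one edge. Any other two distinct states of a gadget are disjoint.

\begin{proposition}\label{prop:states}
A matching of $H$ is stable if and only if it consists of the isolated edges and one state of each gadget, and no edge $uv$ of $G$ has $u\in U$ in state $2$ and $v\in V$ in state $0$.
\end{proposition}
\begin{proof}
Let $M$ be stable. Every woman is the first choice of some man, so every woman is matched. The women in the gadget of a vertex of $U$ have no links, so they take all the men of that gadget. Hence $M$ uses no link, and it is perfect on each gadget.

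Consider one gadget, and suppose $m_iw_i\in M$ for some $i\in\{0,1,2\}$. Then $w_i$ has her last choice. She is the second choice of $m_{(i-1)\bmod3}$, so stability forces that man to have his first choice too. Repeating this argument gives state $0$. Now suppose that none of $m_0,m_1,m_2$ has his first choice. If $m_0w_1\in M$, then $w_2$ can only be matched to $m_1$, and then $w_0$ only to $m_2$. This gives state $1$. If $m_0w_2\in M$, then $m_1$ is matched to $w_0$ and $m_2$ to his third choice. This gives state $2$.

Conversely, choose one state in each gadget. Every edge of a gadget lies in some state. Men rank their partners by increasing state and women by decreasing state, so no edge of a gadget blocks. A link blocks exactly when both its ends have their last choices. For $m_0$ this means state $2$, and for $w_0$ it means state $0$.
\end{proof}

\begin{lemma}\label{lem:reduction}
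The instance $H$ has three distinct stable matchings that pairwise share at most $t$ edges if and only if $G$ has a good coloring.
\end{lemma}
\begin{proof}
Let $M_1,M_2,M_3$ be such matchings. Any two of them share at most one edge inside the gadgets. A state has at least three edges, so in each gadget the three matchings use three different states. For $u\in U$, let $c(u)$ be the index of the matching that uses state $2$ at $u$. For $v\in V$, let $c(v)$ be the index of the one that uses state $0$ at $v$. By Proposition~\ref{prop:states}, $c$ is a proper coloring. The two matchings other than $M_{c(p_i)}$ share an edge in the gadget of $p_i$. If two of the $p_i$ had the same color, two matchings would thus share two gadget edges. So $c$ is good.

Conversely, let $c$ be a good coloring. At each $u\in U$, give state $2$ to $M_{c(u)}$ and distribute states $0$ and $1$ between the other two matchings. At each $v\in V$, give state $0$ to $M_{c(v)}$ and distribute states $1$ and $2$ between the other two. Add the isolated edges to all three. The matchings are stable by Proposition~\ref{prop:states}, since $c$ is proper. As the $p_i$ have distinct colors, every two of the matchings share exactly one gadget edge, and hence exactly $t$ edges.
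\end{proof}

The instance $H$ can be built in polynomial time, so Theorem~\ref{thm:hard} follows.

\section{Conclusion}\label{sec:conclusion}

Letting stable matchings share a fixed positive number of edges increases the largest possible collection by at most a constant factor, and it makes finding even three of them NP-hard. Under the averaged condition, our bounds on the size match up to the constant in the exponent when $n$ is a power of two. We have not tried to optimize that constant.

Under the pairwise condition, we have not determined the dependence on $t$. For fixed $t\ge2$ and large powers of two $n$, the ratio $f(n,t)/n$ lies between $t^{\Omega(\log t)}$ and $2^{O(t)}$. The overlap at which $f(n,t)$ becomes superpolynomial has order between $\log n$ and $\log^2n$. We leave both gaps open.

\end{document}
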